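\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{result}{Main Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ew}{\varepsilon_w}
\newcommand{\ev}{\mathrm{even}}
\newcommand{\od}{\mathrm{odd}}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\rank}{rank}
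\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ch}{Ch}

\title[Local Factorization of Eigenspace Projections]{Local Factorization of
Degenerate Eigenspace Projections of Gapped Chains under a Weyl-Type Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a chain of $d$ possibly infinite-dimensional sites with semibounded
on-site operators and uniformly bounded nearest neighbor interactions. Suppose
that the spectrum, measured from its bottom, lies in
$[0,\delta]\cup[\Lambda,\infty)$ with $\Lambda>2\delta$, and let $P$ be the
spectral projection of the lower part. Suppose also that $P$ has rank one, or
that the on-site operators obey a polynomial eigenvalue counting bound. We show
that $P$ is a product of two layers of orthogonal projections on $O(l)$ sites
each, up to an error $O(de^{-cl})$ in operator norm. The constants do not depend
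on the rank of $P$, and no commutator bounds are needed. This extends the
single-cut factorization $P\approx BLR$ of Hastings and of Ali to all cuts at
once and, under the counting bound, to arbitrary degeneracy. Some restriction on
the size of the sites is necessary: without one, the degenerate case of Ali's
theorem fails already for rank two. The condition $\Lambda>2\delta$ is sharp.
Under the counting bound we also obtain tensor train ranks polynomial in $d$ and
in the inverse accuracy.
\end{abstract}

\maketitle

\section{Introduction}

Storing a function of $d$ variables, or an operator acting on such functions,
takes in general a number of parameters that is exponential in $d$. Tensor
networks escape this curse of dimensionality when their ranks stay moderate, see
\cite{Hack}. One would like to predict this from the equation that defines the
object.

For the lowest eigenspace of a gapped Hamiltonian with nearest neighbor
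interactions, Ali \cite{Ali} approached this question through a factorization
that goes back to Hastings \cite{H07}. Cut the chain in two. The ground state
projection is then approximated by a product $BLR$, where $L$ and $R$ act on the
two halves and $B$ acts within distance $l$ of the cut. The error decays
exponentially in $l$, uniformly in $d$. In \cite{Ali} the on-site operators may
be unbounded, provided that their commutators with the interactions are bounded,
and the theorem is stated for any finite degeneracy.

The \textbf{contribution} of this work is a stronger factorization, together
with an account of the role of degeneracy. For a unique ground state we factorize
at all cuts simultaneously and remove the commutator assumption. For degenerate
ground states the statement of \cite{Ali} turns out to be false as it stands. We
prove the simultaneous factorization for every degeneracy, and for bands of
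nearly degenerate states, under a Weyl-type bound on the on-site spectra. This
bound holds for spin chains and for Laplacians on cubes.

\subsection{Tensor Networks and Hierarchical Ranks}
Let $\cH=\cH_1\otimes\cdots\otimes\cH_d$ be a tensor product of separable complex
Hilbert spaces. The \emph{cut} $j$ separates the sites $1,\ldots,j$ from the
remaining ones. For an operator $X$ on $\cH$, the \emph{hierarchical rank}
$r_j(X)$ is the least $r$ such that
\[
    X=\sum_{i=1}^r A_i\otimes B_i,
\]
with bounded operators $A_i$ to the left and $B_i$ to the right of the cut. Ranks
of vectors are defined in the same way. The rank $r_j$ is subadditive and
submultiplicative. Moving the cut past a site of dimension $n$ changes it by a
factor of at most $n^2$. On finite-dimensional spaces, $r_1,\ldots,r_{d-1}$ are
the ranks of the smallest tensor train (TT) representation \cite{Ose}. If they
are at most $r$ and the sites have dimension at most $n$, the operator is
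described by $dn^2r^2$ numbers.

\subsection{Contribution}

\subsubsection*{Previous Work}
The factorization $BLR$ was introduced in \cite{H07} for spin chains. Hamza,
Michalakis, Nachtergaele and Sims \cite{HMNS} extended it to general lattices,
with a decay rate that is quadratic in the gap when the gap is small. Ukai
\cite{Ukai} treated infinite systems and fermions. These results concern one
bipartition and a unique ground state. Their proofs split the Hamiltonian into
parts that nearly annihilate the ground state. Hastings \cite{H06} had already
noted the difficulty with degeneracy: ground states need not be eigenvectors of
the parts, and different ground states may distribute their energy differently.
The global construction in \cite{H06} uses operators with a range of order
$\ln^2d$.

For frustration-free Hamiltonians, whose ground states minimize every local term,
products of local projections are well understood through the detectability lemma
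and the martingale condition \cite{AAV,KL}. We do not assume
frustration-freeness, nor a gap for any subchain. A related structure theorem for
pure gapped ground states of spin chains is proved in \cite{DFC}.

Ranks can also be bounded directly. For finite-dimensional sites see \cite{AKLV}
for unique ground states, \cite{ALVV,Abr} for degenerate ones, \cite{KAA} for
$e^{-tH}$, and \cite{GMSU} for linear systems. Bosonic chains are treated in
\cite{ATBSW,KK} by means of rapidly decaying tails of the local occupation
numbers. Such tails are not available for general bounded interactions.

\subsubsection*{This Work}
All results are for gapped open chains with bounded interactions.
\begin{enumerate}[label=(\roman*)]
\item For a unique ground state, we approximate the projection by two layers of
local orthogonal projections. Blocks of length $O(\ln d)$ suffice. The decay rate
is linear in the gap, and the on-site operators are arbitrary.
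\item Under the counting bound \eqref{eq:weyl}, the same holds for every
degeneracy, with constants independent of it. The low-lying eigenvalues may be
spread over an interval $[0,\delta]$, as long as the rest of the spectrum starts
above $2\delta$.
\item Two examples show that in (ii) the counting bound cannot be omitted and the
threshold $2\delta$ cannot be lowered.
\item Under the counting bound, the TT ranks are polynomial in $d$ and in the
inverse accuracy. No smoothness of the interactions is assumed.
\end{enumerate}
We use several known tools: Gaussian time averages \cite{H06,H07}, the derivation
of clustering from Lieb--Robinson bounds \cite{HK}, and Chebyshev filters with
the rank counting of Arad, Kitaev, Landau and Vazirani \cite{AKLV}. Further
credits are given where the tools appear.

\subsection*{Outline}
Section~\ref{sec:result} states the main result, its consequences and the
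counterexamples. Section~\ref{sec:proof} derives the main result from a sequence
of lemmas, which are proved in Appendix~\ref{app:A}. Appendix~\ref{app:B}
contains the proofs of the rank bounds and of the counterexamples.

\section{Main Result and Discussion}\label{sec:result}

Intervals of sites are always intersected with $[1,d]$. For a set $I$ of sites,
$\cA(I)$ denotes the bounded operators \emph{supported} on $I$, that is, those
acting as the identity on all other sites. We write $X\in_\zeta\cA(I)$ if $X$ is
within distance $\zeta$ of an element of $\cA(I)$. Unless marked otherwise,
operators carry the operator norm. The letters $C,c$ and the symbol $O(\cdot)$
refer from now on to positive \emph{absolute} constants, which may change from
line to line.

\subsection{Main Result}
A \emph{chain} is a Hamiltonian
\begin{equation}\label{eq:ham}
    H=\sum_{j=1}^dH_j+\sum_{j=1}^{d-1}\Phi_j-E_0,\qquad
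    \Phi_j=\Phi_j^*\in\cA(\{j,j+1\}),\quad\norm{\Phi_j}\le J.
\end{equation}
Here $H_j$ is self-adjoint on $\cH_j$, normalized by $\inf\sigma(H_j)=0$, and
$E_0\in\R$. We choose $E_0$ such that $\inf\sigma(H)=0$ and suppose that
\begin{equation}\label{eq:gap}
    \sigma(H)\subset[0,\delta]\cup[\Lambda,\infty),\qquad
    \gamma:=\Lambda-2\delta>0.
\end{equation}
After enlarging $J$ we may take $\Lambda\le J$. We set
\[
    P:=\ind_{[0,\delta]}(H),\qquad\xi:=J/\gamma\ge1.
\]
For $\delta=0$, $P$ projects onto the ground space and $\gamma$ is a lower bound
for the spectral gap. The \emph{counting bound} with parameters $n\ge1$ and
$\nu\ge0$ is
\begin{equation}\label{eq:weyl}
    \rank\ind_{[0,E]}(H_j)\le n(1+E/J)^\nu\qquad\text{for all $j$ and all }E\ge0,
\end{equation}
where the rank is taken on $\cH_j$. We consider two cases and attach a number
$\kappa$ to each.
\begin{itemize}
\item[(U)] $P$ has rank one. Then $\kappa:=\ln(2\xi)$.
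\item[(W)] The bound \eqref{eq:weyl} holds and the rank of $P$ is arbitrary. Then
$\kappa:=\xi h^3$, where
\[
    h:=\ln n+(\nu+1)\ln\bigl(3\xi(\nu+1)\bigr).
\]
\end{itemize}

\begin{result}[Theorem~\ref{thm:main}]
Assume \eqref{eq:ham}, \eqref{eq:gap}, and either \textup{(U)} or \textup{(W)}.
Split $[1,d]$ into consecutive intervals $I_0,\ldots,I_m$, $m\ge2$, such that
$I_1,\ldots,I_{m-1}$ have at least $l$ sites each. Then there are orthogonal
projections $\Pi_k\in\cA(I_{k-1}\cup I_k)$, $1\le k\le m$, with
\begin{equation}\label{eq:main}
    \Bigl\|P-\prod_{k\text{ even}}\Pi_k\prod_{k\text{ odd}}\Pi_k\Bigr\|
    \le m\exp(C\kappa-cl/\xi).
\end{equation}
\end{result}

The intervals $I_0$ and $I_m$ may be empty. Take $m=3$, $I_1=[j-l+1,j]$ and
$I_2=[j+1,j+l]$. Then $L:=\Pi_1\in\cA([1,j])$, $R:=\Pi_3\in\cA([j+1,d])$ and
$B:=\Pi_2\in\cA([j-l+1,j+l])$ satisfy
\[
    \norm{P-BLR}\le3\exp(C\kappa-cl/\xi),
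\]
uniformly in $d$, $j$ and $N:=\rank P$. The estimate in \cite{Ali} is formulated
for $P/N$, and follows in either of our cases by replacing $B$ with $B/N$. Since
$\norm{P/N}=1/N$, an estimate for $P$ itself is much stronger when $N$ is large.

\subsection{Implications}

\subsubsection{Hierarchical Ranks}
In \cite{Ali}, a rank $\varepsilon^{-O(\ln(1/\varepsilon))}$ at one cut, with
model-dependent constants, is inferred from an assumed Sobolev regularity of the
kernel of $B$. In case (W) we obtain polynomial ranks at all cuts, with no
regularity assumption.

\begin{corollary}\label{cor:ranks}
Assume \eqref{eq:ham}, \eqref{eq:gap} and \textup{(W)}. For $0<\varepsilon<1$
there is an operator $\tilde P$ with $\norm{P-\tilde P}\le\varepsilon$ and
\begin{equation}\label{eq:ranks}
    \max_j r_j(\tilde P)\le(e^\kappa d/\varepsilon)^{C\xi h}.
\end{equation}
It acts on a tensor product of subspaces of the $\cH_j$ whose dimensions obey the
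same bound, and it vanishes on the orthogonal complement.
\end{corollary}

Thus, for fixed $\xi$, $n$ and $\nu$, the number of parameters is polynomial in
$d/\varepsilon$, even if the degeneracy is exponential in $d$.

\subsubsection{Pure Ground States}
The approximability of the eigenfunction itself does not follow from the theorem
of \cite{Ali}, as is pointed out there. Our proof supplies the missing
ingredient, a vector of low rank that has a large overlap with it.

\begin{corollary}\label{cor:pure}
In the setting of Corollary~\ref{cor:ranks}, suppose that $P$ has rank one. Then
the normalized ground state is within distance $\varepsilon$ of a vector whose
ranks $r_j$ all obey the bound in \eqref{eq:ranks}.
\end{corollary}

The two corollaries are of interest for infinite-dimensional sites. For spin
chains they do not improve on \cite{AKLV,KAA}.

\subsubsection{Necessity of the Assumptions}

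\begin{theorem}\label{thm:counter}
For every $d\ge4$ there exist
\begin{enumerate}[label=\textup{(\roman*)}]
\item a chain with $H_j=0$, $J=1$, $\dim\cH_j\le2^{d-1}$, a ground space
projection $P$ of rank two, and a spectral gap of at least $1/40$;
\item a chain with $\cH_j=\mathbb C^2$, $\Phi_j=0$ and $\sigma(H)=\{0,1,2\}$, for
which we set $P=\ind_{[0,1]}(H)$;
\end{enumerate}
such that in both cases
\[
    \norm{\alpha P-BLR}\ge10^{-11}
\]
for all $\alpha\in[\frac12,1]$, all $1\le j<d$, and all self-adjoint contractions
$L\in\cA([1,j])$, $R\in\cA([j+1,d])$ and $B\in\cA([2,d-1])$.
\end{theorem}

The chains in (i) satisfy all assumptions of \cite{Ali} uniformly in $d$. With
$j=\lfloor d/2\rfloor$ and $d\to\infty$, they contradict the main theorem of that
paper for $N=2$. The proof there subtracts a constant from the left part $H_L$ of
the Hamiltonian and then uses $PH_LP=0$. This is legitimate for $N=1$, but in
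general $PH_LP$ is not a multiple of $P$. The chains in (ii) satisfy (W) and have
$\Lambda=2\delta$.

For sites of dimension $n$ and $\xi=40$, part (i) shows that the error need not
be small before $l$ is of order $\ln n$, while \eqref{eq:main} takes effect at
order $\ln^3n$. We do not determine the exact power. We also do not treat
unbounded interactions, and our results are existence statements.

\section{Proof of \eqref{eq:main}}\label{sec:proof}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item\label{a:loc} (Locality). $H$ is a chain as in \eqref{eq:ham}.
\item\label{a:gap} (Gap). $\inf\sigma(H)=0$, and \eqref{eq:gap} holds with
$\Lambda\le J$.
\item\label{a:size} (Uniqueness or Counting). Either \textup{(U)} or \textup{(W)}
holds.
\end{enumerate}
\end{assumption}

\begin{remark}
Parts \eqref{a:loc} and \eqref{a:gap} are in force throughout this section. They
are preserved when $\cH_1$ and $\cH_d$ are tensored with auxiliary spaces on
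which $H$ acts trivially. The factor $2$ in \eqref{eq:gap} is essential only for
Lemma~\ref{lem:gap}(ii).
\end{remark}

\begin{example}
If $\dim\cH_j\le n$, then \eqref{eq:weyl} holds with $\nu=0$. If $H_j$ is the
shifted Dirichlet Laplacian on $L^2([0,1]^3)$, it holds with $\nu=3/2$ and some
$n=n(J)$. In this case $\Phi_j$ may be the multiplication by any real measurable
function of $(x_j,x_{j+1})$ that is bounded by $J$. Even for a smooth potential
depending on $x_j$, the commutator $[H_j,\Phi_j]$ is of first order and hence
unbounded, so such models are not covered by \cite{Ali}. The gap remains a
hypothesis.
\end{example}

We use the Lieb--Robinson bound for unbounded on-site terms
\cite[Theorem~3.1]{NS}, with the decay function $e^{-r}(1+r)^{-2}$. It provides
an absolute constant $v\ge1$ with the following property. Let
$\tau_t(X):=e^{\ii tH}Xe^{-\ii tH}$ be the dynamics of any chain. If $A$ is
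supported on an interval and $A'$ on a set at distance at least $w\ge1$ from it,
then
\begin{equation}\label{eq:LR}
    \norm{[\tau_t(A),A']}\le C\norm A\norm{A'}(e^{vJ|t|}-1)e^{-w}.
\end{equation}
Fix an integer $w\ge\xi$ and set
\[
    t_*:=\frac{w}{8vJ},\qquad g(z):=\exp\Bigl(-\frac{\gamma z^2}{4t_*}\Bigr),
    \qquad\ew:=e^{-\gamma t_*/4}=\exp\Bigl(-\frac{w}{32v\xi}\Bigr).
\]
Let $f$ be the probability density on $[-t_*,t_*]$ proportional to $g$, and let
\[
    \overline X:=\int f(t)\tau_t(X)\dd t.
\]
For an interval $I$, let $I^+$ consist of the sites within distance $w$ of $I$.
Let $H_I$ be the sum of those $H_j$ and $\Phi_j$ that act inside $I$. The first
two lemmas collect estimates of a standard type, compare \cite{Osb,H06,HK}.

\begin{lemma}\label{lem:loc}
Let $H$ be any chain, $I$ an interval and $|t|\le4t_*$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $A\in\cA(I)$ we have
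$\norm{\tau_t(A)-e^{\ii tH_{I^+}}Ae^{-\ii tH_{I^+}}}=O(\ew\norm A)$.
\item For $\Psi=\Psi^*\in\cA(I)$, the unitary $e^{\ii tH}e^{-\ii t(H+\Psi)}$ is
within $O(\ew\norm\Psi/J)$ of
$e^{\ii tH_{I^+}}e^{-\ii t(H_{I^+}+\Psi)}\in\cA(I^+)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:gap}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For bounded $X$ we have $\norm{(1-P)\overline XP}=O(\ew\norm X)$. This
requires only that $P$ projects onto a lower part of the spectrum at distance at
least $\gamma/2$ from the rest.
\item For $A\in\cA([1,j])$ and $A'\in\cA([j+w,d])$, both $PA(1-P)A'P$ and
$PA'(1-P)AP$ have norm $O(\ew\norm A\norm{A'})$.
\end{enumerate}
\end{lemma}

Fix the intervals $I_0,\ldots,I_m$. We will pass from the identity to $P$ in $m$
steps, each of which is controlled by a local operator. Call bounded self-adjoint
operators $Y_0,\ldots,Y_m$ a \emph{$\zeta$-path} if $Y_0=1$,
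$\norm{Y_m-P}\le\zeta$, and there are bounded $G_k\ge0$ with
\begin{equation}\label{eq:path}
    G_k\in_\zeta\cA(I_{k-1}\cup I_k),\qquad(Y_k-Y_{k-1})^2\le G_k+\zeta,\qquad
    \norm{PG_kP}\le\zeta\qquad(1\le k\le m).
\end{equation}
We write $\Pi_\ev$ and $\Pi_\od$ for the two products in \eqref{eq:main}.

\begin{lemma}\label{lem:path}
If a $\zeta$-path with $0<\zeta\le1$ exists, then there are orthogonal
projections $\Pi_k\in\cA(I_{k-1}\cup I_k)$ with
$\norm{(1-\Pi_k)P}\le2\zeta^{1/4}$ and
$\norm{P-\Pi_\ev\Pi_\od}\le5m\zeta^{1/4}$.
\end{lemma}

For a unique ground state, the path is built from the dynamics of the left
subchains. We correct this dynamics near the cut so that it fixes the ground
state. Doing so in many short steps, as in the quantum Zeno effect, avoids all
commutators with the $H_j$.

\begin{lemma}\label{lem:unique}
In case \textup{(U)}, if $l\ge21w$, there is a $\zeta$-path with
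$\zeta=O(w^2\ew)$.
\end{lemma}

In case (W) we argue differently. We show that a state in $\ran P$ can be
repaired, with probability bounded below, after its right part has been
discarded. The first step adapts the rank counting of \cite{AKLV} to the Dyson
series, which allows unbounded operators outside a window. For bounded
Hamiltonians, that counting was applied to $e^{-tH}$ in \cite{KAA}.

\begin{lemma}\label{lem:heat}
Let $2\le s<b<d$, and let $H'\ge-J$ be a chain whose sites in $[b-s,b]$ have
dimension at most $n'$. For $0\le t\le s/J$, the operator $e^{-tH'}$ is within
$e^{-3s^2}$ of an operator $X$ with $r_b(X)\le(n's)^{Cs}$.
\end{lemma}

We apply this after truncating the sites in the window. The truncation only has
to be accurate up to a constant.

\begin{lemma}\label{lem:filter}
In case \textup{(W)} there are an integer $s=O(\kappa)$ and numbers
$1\le D,M\le e^{C\kappa}$ such that the following holds for every $s<b<d$.
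\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a chain $H'=H+\Psi$ with $\Psi\in\cA([b-s-1,b+1])$ and
$\norm\Psi=O(sJ)$. A lower part of $\sigma(H')$ has distance at least $\gamma/2$
from the rest, and its projection $P'$ satisfies $\norm{P-P'}\le1/4$.
\item There is an operator $K$ with $r_b(K)\le D$, $\norm K\le M$,
$\norm{K(1-P')}\le2$, $\norm{(1-P')K}\le2$, and
$\norm{K\psi}\ge24D\norm\psi$ for all $\psi\in\ran P$.
\end{enumerate}
\end{lemma}

For a density matrix $\omega$ on a set $S$ of sites, let
$\E_\omega(X):=\tr_S[(1\otimes\omega)X]\otimes1_S$. This map is unital, positive
and contractive. The next inequality comes from cross approximation by maximal
volume, an idea underlying Auerbach bases and \cite{GT}. Being an operator
inequality, it treats all vectors of $\ran P$ at once. This is why the degeneracy
does not enter.

\begin{lemma}\label{lem:cross}
If $r_b(K)\le D$, there is a density matrix $\omega$ on $[b+1,d]$ with
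$K^*K\le4D^2\,\E_\omega(K^*K)$.
\end{lemma}

The last two lemmas combine to give the repair map.

\begin{lemma}\label{lem:repair}
In case \textup{(W)}, let $w\ge C\xi\kappa$ with $C$ large enough, and let
$2w<b<d$. There are a separable Hilbert space $\cF$, a unit vector $\phi\in\cF$
and a unitary $V$ on $\cH\otimes\cF$, acting trivially on the sites $[1,b-2w]$,
such that
\[
    \cR(X):=\langle\phi|V^*(X\otimes1)V|\phi\rangle
\]
takes values in $\cA([1,b])$ and satisfies $P\cR(P)P\ge\mu P$ with $\mu:=M^{-2}$.
\end{lemma}

Time averaging and functional calculus raise the probability $\mu$ to nearly one.
The resulting operators, one for each interval, form a path.

\begin{lemma}\label{lem:degenerate}
In case \textup{(W)}, if $w$ is as in Lemma~\ref{lem:repair} and $l\ge21w$, there
is a $\zeta$-path with $\zeta=e^{C\kappa}\sqrt{\ew}$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Let $I_0,\ldots,I_m$, $m\ge2$, be consecutive
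intervals that partition $[1,d]$, with $|I_k|\ge l$ for $1\le k\le m-1$. Put
$\eta:=\exp(C\kappa-cl/\xi)$, with suitable absolute constants. Then there are
orthogonal projections $\Pi_k\in\cA(I_{k-1}\cup I_k)$ such that
\[
    \norm{(1-\Pi_k)P}\le\eta\quad(1\le k\le m),\qquad
    \norm{P-\Pi_\ev\Pi_\od}\le m\eta.
\]
\end{theorem}

\begin{proof}
Let $C'$ be a large absolute constant and $w:=\lfloor l/21\rfloor$. If
$w<C'\xi\kappa$, then $\eta\ge1$ for suitable $C$ and $c$, and we take $\Pi_k=1$.
Otherwise $w\ge\xi$ and $w\ge l/42$. Since $w^2\ew=O(\xi^2\sqrt{\ew})$,
Lemma~\ref{lem:unique} or Lemma~\ref{lem:degenerate} gives a $\zeta$-path with
$\zeta=e^{O(\kappa)}\sqrt{\ew}\le1$. Lemma~\ref{lem:path} gives the claim,
because $5\zeta^{1/4}\le\exp(C\kappa-cl/\xi)$.
\end{proof}

\appendix
\section{Proofs for Section~\ref{sec:proof}}\label{app:A}

Integrals and derivatives of operator-valued functions are taken in the strong
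sense. Note that $e^{-w/2}\le\ew$ and $\gamma t_*\ge1/(8v)$. Hence
\begin{equation}\label{eq:gauss}
    \int_\R g=O(t_*),\qquad\int_{|t|>t_*}g\le2\ew\int_\R g,\qquad
    |g(t\pm\ii t_*)|\,e^{-\gamma t_*/2}=\ew\,g(t)\quad(t\in\R).
\end{equation}
In particular, $f$ is within $O(\ew)$ of $g/\int_\R g$ in $L^1(\R)$. When
$l\ge21w$, we fix cuts $a_k$ and $b_k$ with
\begin{equation}\label{eq:cuts}
    b_k=a_k+10w,\qquad[a_k-5w,b_k+5w]\subset I_k\qquad(1\le k\le m-1),
\end{equation}
where the displayed interval has its full length of $20w+1$ sites.

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Let $\tau^+$ be the dynamics of $H_{I^+}$. Let $\Phi_\partial$ be the sum of the
at most two interactions that join $I^+$ to its complement. Its support has
distance at least $w$ from $I$. By Duhamel's formula and \eqref{eq:LR},
\[
    \norm{\tau_t(A)-\tau^+_t(A)}
    \le\Bigl|\int_0^t\norm{[\Phi_\partial,\tau^+_u(A)]}\dd u\Bigr|
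    \le C\norm Ae^{vJ|t|-w}.
\]
This gives (i), since $vJ|t|\le w/2$. The two unitaries in (ii) solve
$U'=-\ii\tau_t(\Psi)U$ and $U'=-\ii\tau^+_t(\Psi)U$ with $U(0)=1$. Their distance
is at most $|\int_0^t\norm{\tau_u(\Psi)-\tau^+_u(\Psi)}\dd u|$, and we insert the
last bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
(i) The function $e^{\ii zH}(1-P)Xe^{-\ii zH}P$ is holomorphic for
$\operatorname{Im}z>0$ and strongly continuous up to the real line. Its norm is
at most $e^{-\gamma\operatorname{Im}z/2}\norm X$. Replace $f$ by $g/\int g$, move
the line of integration to $\R+\ii t_*$, and use \eqref{eq:gauss}.

(ii) By taking adjoints it suffices to treat the first operator. Let
$\norm A=\norm{A'}=1$. On the closed upper and lower half-plane, respectively,
define
\begin{align*}
    F_+(z)&:=e^{-\ii z\Lambda/2}\,PAe^{\ii zH}(1-P)A'e^{-\ii zH}P,\\
    F_-(z)&:=e^{-\ii z\Lambda/2}\bigl(PAe^{\ii zH}PA'e^{-\ii zH}P
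    -Pe^{\ii zH}A'e^{-\ii zH}AP\bigr).
\end{align*}
Since $H\ge0$ and $\Lambda/2-\delta=\gamma/2$, we have
$\norm{F_\pm(z)}\le2e^{-\gamma|\operatorname{Im}z|/2}$. For real $t$,
\[
    F_+(t)+F_-(t)=e^{-\ii t\Lambda/2}P[A,\tau_t(A')]P.
\]
For $0<y<t_*$, apply the residue theorem to $F_\pm(z)g(z)/(z-\ii y)$ on the strip
between $\R$ and $\R\pm\ii t_*$. Add the two identities and let $y\downarrow0$.
With \eqref{eq:gauss} this gives
\[
    2\pi\norm{F_+(0)}\le\int_\R\norm{[A,\tau_t(A')]}\frac{g(t)}{|t|}\dd t
    +\frac{4\ew}{t_*}\int_\R g.
\]
By \eqref{eq:LR}, the region $|t|\le t_*$ contributes $O(e^{vJt_*-w})=O(\ew)$ to
the first integral. The remaining terms are $O(\ew)$ by \eqref{eq:gauss}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Take any density matrix $\omega$ on the complement of $I_{k-1}\cup I_k$ and put
$\hat G_k:=\E_\omega(G_k)$. This operator is positive, lies in
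$\cA(I_{k-1}\cup I_k)$, and is within $2\zeta$ of $G_k$. Let
$\Pi_k:=\ind_{[0,\sqrt\zeta]}(\hat G_k)$. From $1-\Pi_k\le\hat G_k/\sqrt\zeta$
and \eqref{eq:path} we get
\[
    \norm{(1-\Pi_k)P}^2\le3\sqrt\zeta,\qquad
    \norm{(Y_k-Y_{k-1})\Pi_k}^2\le\sqrt\zeta+3\zeta\le4\sqrt\zeta.
\]
Projections of equal parity have disjoint supports. Thus $\Pi_\ev=\Pi_\ev\Pi_k$
for even $k$, and $\Pi_\od=\Pi_k\Pi_\od$ for odd $k$. As $Y_k-Y_{k-1}$ is
self-adjoint, in both cases
$\norm{\Pi_\ev(Y_k-Y_{k-1})\Pi_\od}\le2\zeta^{1/4}$. Summing over $k$ gives
\[
    \norm{\Pi_\ev P\Pi_\od-\Pi_\ev\Pi_\od}\le2m\zeta^{1/4}+\zeta.
\]
Finally, $\norm{\Pi_\ev P\Pi_\od-P}\le\sum_k\norm{(1-\Pi_k)P}\le2m\zeta^{1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
Let $\Omega$ be a unit vector spanning $\ran P$, so that $H\Omega=0$.

\emph{Step 1: one cut.} Let $1\le b<d$. Write $H=H^-+H^++\Phi_b+E'$, where $H^-$
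and $H^+$ are $H_{[1,b]}$ and $H_{[b+1,d]}$, shifted to have spectral infimum
zero. Then $|E'|\le J$. As $H^\pm$ are positive and commute,
$\norm{H^-\Omega}\le\norm{(H^-+H^+)\Omega}\le2J$. Put
$H_{\le b}:=H^--\langle\Omega,H^-\Omega\rangle$, so that also
$\norm{H_{\le b}\Omega}\le2J$.

Let $r:=w^2$ and $|t|\le t_*$. Define
\[
    U:=e^{\ii tH_{\le b}/r},\qquad z:=\langle\Omega,U\Omega\rangle,\qquad
    Z_b(t):=(z^{-1}\overline U)^r.
\]
Taylor's formula gives $|z-1|\le2J^2t^2/r^2\le1/(32r)$. Hence the first $r$
powers of $z^{-1}\overline U$ have norm at most $2$. Since
$\langle\Omega,\overline U\Omega\rangle=z$, Lemma~\ref{lem:gap}(i) shows that
$z^{-1}\overline U$ and its adjoint fix $\Omega$ up to $O(\ew)$. Therefore
\begin{equation}\label{eq:fix}
    \norm{Z_b(t)\Omega-\Omega}+\norm{Z_b(t)^*\Omega-\Omega}=O(r\ew).
\end{equation}
Let $W_u:=e^{\ii uH}e^{-\ii u(H-\Phi_b)}$. Since $H-\Phi_b$ commutes with $U$, we
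have $\tau_u(U)=W_uUW_u^*$. Insert this in the $r$ factors of $Z_b(t)$ and move
all factors $U$ to the right. This gives
\[
    Z_b(t)=\beta_b(t)\,e^{\ii tH_{\le b}},
\]
where $z^r\beta_b(t)$ is an average of products of $2r$ unitaries of the form
$e^{\ii t'H_{\le b}}W_u^{\pm1}e^{-\ii t'H_{\le b}}$ with $|u|,|t'|\le t_*$. By
Lemma~\ref{lem:loc}(ii) and then (i), each of them is within $O(\ew)$ of a
unitary supported on $[b-3w,b+3w]$. So $\norm{\beta_b(t)}\le2$ and
$\beta_b(t)\in_{O(r\ew)}\cA([b-3w,b+3w])$.

For $b=0$ and $b=d$ put $H_{\le0}:=0$, $H_{\le d}:=H$, $\beta_b(t):=1$ and
$Z_b(t):=e^{\ii tH_{\le b}}$. Then \eqref{eq:fix} holds in these cases too.

\emph{Step 2: two consecutive cuts.} Extend \eqref{eq:cuts} by $b_0:=0$ and
$b_m:=d$. Fix $k$, and write $b=b_{k-1}$ and $b'=b_k$. Then
\[
    D_k(t):=Z_{b'}(t)-Z_b(t)=A(t)e^{\ii tH_{\le b}},\qquad
    A(t):=\beta_{b'}(t)e^{\ii tH_{\le b'}}e^{-\ii tH_{\le b}}-\beta_b(t).
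\]
Up to a phase, and with $\Phi_0:=0$,
\[
    e^{\ii tH_{\le b'}}e^{-\ii tH_{\le b}}
    =\bigl(e^{\ii tH_{\le b'}}e^{-\ii t(H_{\le b'}-\Phi_b)}\bigr)
    e^{\ii tH_{[b+1,b']}}.
\]
Lemma~\ref{lem:loc}(ii) thus gives $A(t)\in_{O(r\ew)}\cA([b-3w,b'+3w])$, and
$\norm{A(t)}\le4$. We have $D_kD_k^*=AA^*$ and
$D_k^*D_k=e^{-\ii tH_{\le b}}A^*Ae^{\ii tH_{\le b}}$. By Lemma~\ref{lem:loc}(i)
and \eqref{eq:cuts}, both are within $O(r\ew)$ of $\cA(I_{k-1}\cup I_k)$. Set
\[
    Y_k:=\frac12\int f(t)\bigl(Z_{b_k}(t)+Z_{b_k}(t)^*\bigr)\dd t,\qquad
    G_k:=\frac12\int f(t)\bigl(D_k^*D_k+D_kD_k^*\bigr)(t)\dd t.
\]
Then $G_k\in_{O(r\ew)}\cA(I_{k-1}\cup I_k)$. Convexity of the squared norm gives
$(Y_k-Y_{k-1})^2\le G_k$, and \eqref{eq:fix} gives
$\langle\Omega,G_k\Omega\rangle=O(r\ew)$. Finally, $Y_0=1$ and
\[
    Y_m=\int f(t)\cos(tH)\dd t=e^{-t_*H^2/\gamma}+O(\ew)=P+O(\ew).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
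Let $t>0$ and denote the interactions of $H'$ by $\Phi_j$. Removing the $s$ terms
$\Phi_{b-s},\ldots,\Phi_{b-1}$ breaks the chain into $s+1$ pieces. Shift the
Hamiltonian of each piece to have spectral infimum zero, and let $H^0$ be their
sum. Then $H'=H^0+E'+\sum_{j=b-s}^{b-1}\Phi_j$. The hypothesis $H'\ge-J$ forces
$E'\ge-(s+1)J$, so $e^{-tE'}\le e^{2s^2}$. It therefore suffices to approximate
$F(1,\ldots,1)$ within $e^{-5s^2}$, where
\[
    F(z):=\exp\Bigl(-tH^0-t\sum_{j=b-s}^{b-1}z_j\Phi_j\Bigr)
    =\sum_{\mathbf k\in\mathbb N_0^s}F_{\mathbf k}z^{\mathbf k}.
\]
The Dyson series gives
$\sum_{|\mathbf k|=q}\norm{F_{\mathbf k}}\le(stJ)^q/q!\le s^{2q}/q!$. Hence the
terms with $|\mathbf k|>9s^2$ contribute at most
$e^{-9s^2}e^{es^2}\le e^{-6s^2}$. At most $(9s^2+1)^s$ terms remain.

Fix one of them, and choose $j$ with $k:=k_j\le9s$. Write $z'=(z_i)_{i<j}$ and
$z''=(z_i)_{i>j}$. Then $F_{\mathbf k}$ is the coefficient of
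$\prod_{i\ne j}z_i^{k_i}$ in
\begin{equation}\label{eq:dyson}
    (-1)^k\int_{\substack{u_0+\dots+u_k=t\\u_i\ge0}}
    U(u_0)\Phi_jU(u_1)\cdots\Phi_jU(u_k)\dd u_1\cdots\dd u_k,\qquad
    U(u)=e^{-uA(z')}\otimes e^{-uA'(z'')}.
\end{equation}
Here $A(z')$ and $A'(z'')$ are the parts of $H^0+\sum_{i\ne j}z_i\Phi_i$ on the
two sides of the cut $j$. Let $|z_i|=1$ for all $i$. Both factors of $U(u)$ are
holomorphic for $\operatorname{Re}u>0$, with norms at most $e^{sJ|u|}$.

We approximate the left factor. Let $p\in\mathbb N$. On each interval
$(2^{-i}t,2^{1-i}t]$, $1\le i\le p$, replace $e^{-uA(z')}$ by the first $p$ terms
of its Taylor series at the midpoint. Cauchy's estimate on the disk of radius
$2^{-i}t$ bounds the error by $2^{1-p}e^{2s^2}$. On $[0,2^{-p}t]$ replace it by
zero. The resulting function has the form
\[
    \sum_{\alpha=1}^{p^2}\varphi_\alpha(u)A_\alpha(z'),
\]
with scalar functions $\varphi_\alpha$ that do not depend on $z$. Its norm is at
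most $3e^{2s^2}$, and its error in $L^1(0,t)$ is at most
$3\cdot2^{-p}te^{2s^2}$. Make this replacement in the $k+1$ factors of
\eqref{eq:dyson}, one at a time. Since $k\le9s$ and $tJ\le s$, this changes
\eqref{eq:dyson} by at most $2^{-p}e^{O(s^3)}$. For $k=0$, use here the pointwise
bound at $u=t$.

The operator $\Phi_j$ is a sum of at most $n'^2$ elementary tensors. So the
modified expression is a sum of at most $p^{2(k+1)}n'^{2k}$ terms
$X(z')\otimes X'(z'')$, where the time integrals are absorbed into $X'$. Cauchy's
formula on the torus extracts the required coefficient by separate integrations
over $z'$ and $z''$. It increases neither the number of terms nor the error.
Moving the cut from $j$ to $b$ costs a factor of at most $n'^{2s}$. Now take
$p=\lceil Cs^3\rceil$ and sum over $\mathbf k$. The total error is at most
$e^{-5s^2}$, and the total rank is $(n's)^{O(s)}$.
\end{proof}

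For the next proof we note that, for every set $S$ of sites,
\begin{equation}\label{eq:energy}
    \sum_{j\in S}H_j\le H+4J|S|
\end{equation}
as quadratic forms. Indeed, $H$ differs by at most $2J|S|$ in norm from
$\sum_{j\in S}H_j+H^c$, where $H^c$ acts on the complement of $S$. Comparing
spectral infima gives $H^c\ge-2J|S|$, and \eqref{eq:energy} follows.

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $c_0$ be a small and $C_1$ a large absolute constant, chosen in this order.
Put
\[
    s:=\lceil C_1h^2J/\Lambda\rceil,\qquad\theta:=c_0/\xi,\qquad
    E:=(s+2)^3J/\theta^2.
\]

(i) Let $\Gamma_j:=\ind_{[0,E]}(H_j)$ for $j\in[b-s,b]$, and $\Gamma_j:=1$
otherwise. Let $\Gamma:=\prod_j\Gamma_j$. Define $H'$ by replacing each $\Phi_j$
with $\Gamma_j\Gamma_{j+1}\Phi_j\Gamma_j\Gamma_{j+1}$. At most $s+2$ terms
change, and $H'$ commutes with $\Gamma$. By \eqref{eq:energy} for single sites,
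\[
    \norm{(1-\Gamma)\psi}^2\le\frac{s+1}E\langle\psi,(H+4J)\psi\rangle.
\]
Consequently
\[
    |\langle\psi,(H'-H)\psi\rangle|\le2J(s+2)\norm{(1-\Gamma)\psi}\norm\psi
    \le\theta\langle\psi,(H+4J)\psi\rangle.
\]
Since inversion reverses the order of positive operators,
\[
    \norm{(H'+4J)^{-1}-(H+4J)^{-1}}\le\frac{\theta}{2J}=\frac{c_0\gamma}{2J^2}.
\]
The two parts of the spectrum of $(H+4J)^{-1}$ have distance at least
$\gamma/(25J^2)$. A self-adjoint perturbation moves the spectrum by at most its
norm. It moves the spectral projection on one side of a gap by
$O(\text{norm}/\text{gap})$, see \cite{DK}. For small $c_0$ we obtain
\[
    \sigma(H')\subset[-\gamma/8,\delta+\gamma/8]\cup[\Lambda-\gamma/8,\infty),
    \qquad\norm{P-P'}\le\tfrac14,\qquad\norm{(1-\Gamma)P}\le\tfrac14.
\]
This proves (i). It also shows that $\norm{P'\Gamma\psi}\ge\frac12\norm\psi$ for
$\psi\in\ran P$.

(ii) Let $\beta:=1/(sJ)$, let $\Ch$ be the Chebyshev polynomial of degree $s^2$,
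and put
\[
    K_0:=\Ch\bigl(2e^{-\beta(H'-7\Lambda/8)}-1\bigr)\Gamma.
\]
On the upper part of $\sigma(H')$ the argument lies in $[-1,1]$, where
$|\Ch|\le1$. The lower part lies in $[-\Lambda/8,5\Lambda/8]$. As
$\beta\Lambda\le1/2$, the argument there lies in
$[1+\beta\Lambda/2,1+4\beta\Lambda]$. For $0\le y\le2$ we have
$\sqrt y\le\operatorname{arcosh}(1+y)\le\sqrt{2y}$. So the values of $\Ch$ on the
lower part lie in $[\frac12e^{\lambda/2},e^{3\lambda}]$, where
\[
    \lambda:=s\sqrt{s\Lambda/J},\qquad
    \sqrt{C_1}\,sh\le\lambda\le\sqrt{2C_1}\,sh.
\]

The polynomial $x\mapsto\Ch(2e^{7\beta\Lambda/8}x-1)$ has only positive roots.
Its coefficients therefore alternate in sign, and their moduli sum to its modulus
at $x=-1$. This is at most $\Ch(5)\le10^{s^2}\le e^{3s^2}$. On $\ran\Gamma$, the
chain $H'$ satisfies the hypotheses of Lemma~\ref{lem:heat} with
$n':=n(1+E/J)^\nu$. Apply that lemma with $t=0,\beta,\ldots,s^2\beta$, and extend
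the approximations by zero. We obtain $K$ with
\[
    \norm{K-K_0}\le1,\qquad r_b(K)\le D:=(n's)^{Cs}.
\]
The three upper bounds on norms in (ii) follow, with $M:=e^{3\lambda}+1$.

It remains to compare $D$ with $\lambda$. We have $s\le2C_1\xi h^2$, $\nu+1\le h$
and
\[
    (\nu+1)\ln h=(\nu+1)\ln\frac h{\nu+1}+(\nu+1)\ln(\nu+1)\le2h.
\]
Hence $\ln D=O\bigl(s(\ln n+(\nu+1)\ln(\xi s))\bigr)=O(sh\ln C_1)$, with an
implied constant independent of $C_1$. For large $C_1$ we get
$e^{\lambda/2}\ge100D$. Then, for unit vectors $\psi\in\ran P$,
\[
    \norm{K\psi}\ge\tfrac12e^{\lambda/2}\norm{P'\Gamma\psi}-1\ge24D.
\]
With $C_1$ fixed, $s$, $\lambda$, $\ln D$ and $\ln M$ are all $O(\xi h^3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Let $K\ne0$, and write $K=\sum_{i=1}^rA_i\otimes B_i$ with $r\le D$ and linearly
independent $B_i$. Consider the functionals $\varphi(B)=\langle y,Bx\rangle$ with
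unit vectors $x,y$. They separate operators, so the supremum of
$|\det(\varphi_i(B_k))_{i,k}|$ over $r$-tuples of them is positive and finite.
Choose $\varphi_i=\langle y_i,\cdot\,x_i\rangle$ attaining at least half of it.

After a change of basis in the span of the $B_k$, we may assume
$\varphi_i(B_k)=\delta_{ik}$. Replacing $\varphi_k$ by any $\varphi$ then gives
the determinant $\varphi(B_k)$. Hence $|\varphi(B_k)|\le2$ for all $\varphi$,
that is, $\norm{B_k}\le2$. Moreover $A_i=\langle y_i|K|x_i\rangle$, so
$A_i^*A_i\le\langle x_i|K^*K|x_i\rangle$. With
$\omega:=r^{-1}\sum_i|x_i\rangle\langle x_i|$, the Cauchy--Schwarz inequality
gives
\[
    K^*K\le r\sum_iA_i^*A_i\otimes B_i^*B_i\le4r\sum_iA_i^*A_i\otimes1
    \le4r^2\,\E_\omega(K^*K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
The lower bound on $w$ ensures that $s+2\le w$ and that $sM^2\ew$ is below any
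prescribed absolute constant. Take $H'$, $P'$ and $K$ from
Lemma~\ref{lem:filter}, and $\omega$ from Lemma~\ref{lem:cross}. Since
$\norm{K\psi}\le M\norm{P'\psi}+2\norm\psi$ for all $\psi$, we have
$K^*K\le2M^2P'+8$. For a unit vector $\psi\in\ran P$ it follows that
\[
    (24D)^2\le4D^2\bigl(2M^2\langle\psi,\E_\omega(P')\psi\rangle+8\bigr).
\]
Therefore
\begin{equation}\label{eq:overlap}
    P\,\E_\omega(P')P\ge68M^{-2}P.
\end{equation}

The bound $\norm{P-P'}\le1/4$ is too weak to replace $P'$ by $P$ here, so we use
a time average. Let
\[
    \hat P:=\int f(t)e^{\ii tH'}Pe^{-\ii tH'}\dd t\ge0.
\]
From $P'PP'\ge\frac12P'$ we get $P'\hat PP'\ge\frac12P'$. By
Lemma~\ref{lem:gap}(i) for $H'$, the off-diagonal blocks of $\hat P$ with respect
to $P'$ are $O(\ew)$. Hence $P'\le2\hat P+O(\ew)$.

Now $e^{\ii tH'}Pe^{-\ii tH'}=W_t^*PW_t$ with $W_t:=e^{\ii tH}e^{-\ii tH'}$.
Lemma~\ref{lem:loc}(ii) approximates $W_t$ within $O(s\ew)$ by a strongly
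continuous family of unitaries $\hat W_t\in\cA([b-2w+1,d])$. Define
\[
    \cR(X):=\E_\omega\Bigl(\int f(t)\hat W_t^*X\hat W_t\dd t\Bigr)\in\cA([1,b]).
\]
Then $\E_\omega(P')\le2\cR(P)+O(s\ew)$, and \eqref{eq:overlap} gives
$P\cR(P)P\ge M^{-2}P$.

To write $\cR$ in the stated form, let $\cF$ be the tensor product of
$L^2(f(t)\dd t)$ and two copies of $\bigotimes_{j>b}\cH_j$. Let $\phi$ be the
constant function $1$ tensored with a purification of $\omega$. Let $V$ first
swap the sites $j>b$ with the first copy, and then apply $\hat W_t$ in the fiber
over $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degenerate}]
Put $\rho:=\mu^{-1}\ln(1/\ew)\ge1$ and $\chi(x):=1-e^{-\rho x}$. For $x\ge0$ we
have $0\le\chi\le1$ and $\chi(x)=x\chi_1(x)$ with $0\le\chi_1\le\rho$. For
$x\ge\mu$ we have $\chi(x)\ge1-\ew$. Duhamel's formula gives, for bounded $X$ and
bounded $A,A'\ge0$,
\begin{equation}\label{eq:lip}
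    \norm{\chi(A)X-X\chi(A')}\le\rho\norm{AX-XA'}.
\end{equation}
In this proof, $\approx$ and $\in_\approx$ indicate errors of at most
$C\rho^C\ew$. This quantity is at most $e^{O(\kappa)}\sqrt{\ew}$. No step below
is iterated over $k$, so the constants do not depend on $m$.

\emph{Step 1: left and right operators.} Let $1\le k\le m-1$. Let $\cR_k$ and $V$
be the map and the unitary of Lemma~\ref{lem:repair} at the cut $b_k$. Let
$\cR'_k$ and $V'$ be those obtained at the cut $a_k$ by reflecting the chain. Put
\[
    T_k:=\cR_k(P),\qquad T'_k:=\cR'_k(P),\qquad
    L_k:=\chi(\overline{T_k}),\qquad R_k:=\chi(\overline{T'_k}).
\]
The positive contractions $T_k$ and $T'_k$ are supported on $[1,b_k]$ and
$[a_k+1,d]$. By Lemma~\ref{lem:loc}(i) and \eqref{eq:lip}, for $|t|\le t_*$,
\begin{equation}\label{eq:supp}
    \tau_t(L_k)\in_\approx\cA([1,b_k+w]),\qquad R_k\in_\approx\cA([a_k-w,d]).
\end{equation}
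Since $\tau_t(P)=P$, we have $P\overline{T_k}P\ge\mu P$. Apply \eqref{eq:lip}
with $A=\overline{T_k}$, $X=P$ and $A'=P\overline{T_k}P$, and use
Lemma~\ref{lem:gap}(i). This gives $L_kP\approx P\chi(A')\approx P$. The same
argument applies to $R_k$. Thus
\begin{equation}\label{eq:complete}
    \tau_t(L_k)P\approx P,\qquad R_kP\approx P.
\end{equation}

Attach the auxiliary space of $V$ to site $d$ and that of $V'$ to site $1$. For
$|t|,|t'|\le2t_*$, the operator $\tau_t(T_k)(1-P)\tau_{t'}(T'_k)$ is the
compression, by the two auxiliary unit vectors, of
\[
    \tau_t(V)^*\,\bigl[P\tau_t(V)(1-P)\tau_{t'}(V')^*P\bigr]\,\tau_{t'}(V').
\]
Up to $O(\ew)$, the operators $\tau_t(V)$ and $\tau_{t'}(V')$ are supported on
$[b_k-3w,d]$ and $[1,a_k+3w]$. By Lemma~\ref{lem:gap}(ii) the bracket is
$O(\ew)$. Averaging gives $\tau_t(\overline{T_k})(1-P)\overline{T'_k}=O(\ew)$ for
$|t|\le t_*$. Since $\chi=x\chi_1$, it follows that
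$\tau_t(L_k)(1-P)R_k\approx0$. Together with \eqref{eq:complete},
\begin{equation}\label{eq:sound}
    \tau_t(L_k)R_k\approx P\qquad(|t|\le t_*).
\end{equation}

\emph{Step 2: local increments.} Set $L_0:=1$ and $L_m:=P$. We claim that there
are positive contractions $Q_k$ with
\begin{equation}\label{eq:incr}
    L_k\approx L_{k-1}Q_k,\qquad Q_k\in_\approx\cA(I_{k-1}\cup I_k)\qquad
    (1\le k\le m).
\end{equation}
For $k=1$ take $Q_1:=L_1$. For $k=m$ take $Q_m:=R_{m-1}$ and use
\eqref{eq:sound}. For $1<k<m$ put
\[
    S:=\overline{\cR_k(R_{k-1})}\ge0,\qquad Q_k:=\chi(S).
\]
The contraction $\cR_k$ commutes with left and right multiplication by
$\cA([1,b_k-2w])$. In particular, it maps $\cA([a_{k-1}-w,d])$ into
$\cA([a_{k-1}-w,b_k])$. So \eqref{eq:supp}, Lemma~\ref{lem:loc}(i) and
\eqref{eq:lip} give $Q_k\in_\approx\cA([a_{k-1}-2w,b_k+w])$, as required.

By \eqref{eq:supp} and \eqref{eq:cuts}, the factor $\tau_{-t}(L_{k-1})$ can be
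pulled out of $\cR_k$, up to an admissible error. Apply $\cR_k$ to the relations
$\tau_{-t}(L_{k-1})R_{k-1}\approx P$ and $\tau_{-t}(L_{k-1})P\approx P$. Then
apply $\tau_t$ and integrate against $f$. The result is
\[
    L_{k-1}S\approx\overline{T_k},\qquad
    L_{k-1}\overline{T_k}\approx\overline{T_k}.
\]
Taking the adjoint of the second relation, we obtain
$\overline{T_k}L_{k-1}\approx\overline{T_k}\approx L_{k-1}S$. With
\eqref{eq:lip} in the last step,
\[
    L_k=\chi_1(\overline{T_k})\,\overline{T_k}
    \approx\chi_1(\overline{T_k})\,\overline{T_k}L_{k-1}
    =\chi(\overline{T_k})L_{k-1}\approx L_{k-1}\chi(S).
\]
This proves \eqref{eq:incr}.

\emph{Step 3: the path.} Take $Y_k:=L_k$ and $G_k:=(1-Q_k)^2$. By
\eqref{eq:incr},
\[
    (Y_k-Y_{k-1})^2\approx(1-Q_k)L_{k-1}^2(1-Q_k)\le G_k.
\]
By \eqref{eq:complete} and \eqref{eq:incr},
$PQ_k\approx PL_{k-1}Q_k\approx PL_k\approx P$. Hence $PG_kP\approx0$, and
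\eqref{eq:path} holds.
\end{proof}

\section{Proofs for Section~\ref{sec:result}}\label{app:B}

\subsection{Rank Bounds}
We first show that $\ran P$ has a form of mixed regularity, so that it is well
approximated on hyperbolic crosses. This strategy is familiar from the electronic
Schr\"odinger equation \cite{Yse}.

\begin{lemma}\label{lem:hyper}
Assume \eqref{eq:ham}, \eqref{eq:gap} and \textup{(W)}, and let $l\in\mathbb N$.
There are orthogonal projections $\Gamma_I\in\cA(I)$, for all intervals with
$|I|\le4l$, such that $\norm{(1-\Gamma_I)P}\le2^{-l}$ and
$\Gamma_I\le\Gamma_{I'}$ whenever $I'\subset I$. On $\bigotimes_{j\in I}\cH_j$,
the rank of $\Gamma_I$ is at most $e^{Chl}$.
\end{lemma}

\begin{proof}
Let $S$ be a set of pairwise non-adjacent sites. Given $E_j\ge10J$, put
$\pi_j:=\ind_{[E_j,\infty)}(H_j)$ and $\pi_S:=\prod_{j\in S}\pi_j$. We prove by
induction on $|S|$ that
\begin{equation}\label{eq:mixed}
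    \norm{\pi_SP}\le\prod_{j\in S}\frac{4J}{E_j}.
\end{equation}
This is clear for empty $S$. Otherwise let $\Sigma:=\sum_{j\in S}E_j$. The
projection $\pi_S$ preserves the domain of $H$, and \eqref{eq:energy} gives
$\pi_SH\pi_S\ge(\Sigma-4J|S|)\pi_S$. Each interaction meets at most one site of
$S$. With $\Phi_0=\Phi_d:=0$, this gives
\[
    \pi_SH\pi_SP=\pi_SP\,HP
    -\sum_{j\in S}\pi_j(\Phi_{j-1}+\Phi_j)(1-\pi_j)\pi_{S\setminus\{j\}}P.
\]
Since $\norm{HP}\le J$, we conclude that
\[
    \frac\Sigma2\norm{\pi_SP}\le(\Sigma-5J|S|)\norm{\pi_SP}
    \le2J\sum_{j\in S}\norm{\pi_{S\setminus\{j\}}P}
    \le\frac\Sigma2\prod_{j\in S}\frac{4J}{E_j}.
\]
This proves \eqref{eq:mixed}.

Divide $[0,\infty)$ into the shell $[0,64J)$, with index $0$, and the shells
$[4J\,16^i,4J\,16^{i+1})$ with index $i\ge1$. For $\mathbf i\in\mathbb N_0^I$,
let $\Delta_{\mathbf i}$ be the product over $j\in I$ of the spectral projections
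of $H_j$ onto the shell $i_j$. Either the even or the odd sites carry at least
half of $|\mathbf i|$. Applying \eqref{eq:mixed} to those among them with
$i_j\ge1$ gives $\norm{\Delta_{\mathbf i}P}\le4^{-|\mathbf i|}$.

Put $\Gamma_I:=\sum_{|\mathbf i|\le5l}\Delta_{\mathbf i}$. The monotonicity in
$I$ is clear. There are at most $2^{q+|I|}$ indices with $|\mathbf i|\le q$.
Hence
\[
    \norm{(1-\Gamma_I)P}\le\sum_{q>5l}2^{q+4l}4^{-q}=2^{-l}.
\]
By \eqref{eq:weyl}, the rank of $\Gamma_I$ is at most
$2^{9l}n^{4l}65^{4\nu l}16^{5\nu l}\le e^{Chl}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ranks}]
Let $l:=\lceil C\xi(\kappa+\ln(d/\varepsilon))\rceil$ with $C$ large. If
$X\in\cA(I)$ satisfies $X=\Gamma_IX\Gamma_I$, then $r_j(X)\le e^{O(hl)}$ for
every $j$. Indeed, if the cut $j$ splits $I$, then $X=\Gamma_{I'}X\Gamma_{I'}$
with $I'=I\cap[1,j]$. For $d<3l$ we may therefore take
$\tilde P:=\Gamma_{[1,d]}P\Gamma_{[1,d]}$.

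For $d\ge3l$, apply Theorem~\ref{thm:main} with intervals of lengths between $l$
and $2l$. We may assume $2^{-l}\le\eta<1$. Write
$\Gamma^k:=\Gamma_{I_{k-1}\cup I_k}$ and set
\[
    X_k:=\Gamma^k(1-\Pi_k)\Gamma^k+(1-\Gamma^k),\qquad
    \tilde\Pi_k:=\ind_{[0,\eta]}(X_k)\in\cA(I_{k-1}\cup I_k).
\]
Then $\tilde\Pi_k\le\Gamma^k$ and $\norm{(1-\Pi_k)\tilde\Pi_k}^2\le\eta$. Also
$\norm{PX_kP}\le(2\eta)^2+\eta^2$, so $\norm{(1-\tilde\Pi_k)P}^2\le5\eta$. Hence
consecutive operators in the list
\[
    \tilde P:=\tilde\Pi_\ev\tilde\Pi_\od,\qquad
    \tilde\Pi_\ev\Pi_\ev\Pi_\od\tilde\Pi_\od,\qquad
    \tilde\Pi_\ev P\tilde\Pi_\od,\qquad P
\]
differ by $O(d\sqrt\eta)$. By the choice of $l$, the total is at most
$\varepsilon$. Each cut splits the supports of at most two of the $\tilde\Pi_k$,
so $r_j(\tilde P)\le e^{O(hl)}$. This is \eqref{eq:ranks}. In both cases
$\tilde P=\Gamma_{\{j\}}\tilde P\Gamma_{\{j\}}$ for every site $j$, which gives
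the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pure}]
Let $\Omega$ be the ground state. Take $l$ and $\tilde P$ from the previous
proof, for the accuracy $\varepsilon':=\varepsilon/(2\sqrt d)$. We show that, for
each cut $b$, the vector $\Omega$ is within $2\varepsilon'$ of a vector with
$r_b\le e^{O(hl)}$. Let $s\le l$ be as in Lemma~\ref{lem:filter}. For $b\le s$
use $\Gamma_{[1,b]}\Omega$.

For $b>s$, Lemmas~\ref{lem:filter} and~\ref{lem:cross} give
$\norm{\E_\omega(K^*K)}\ge144$. So there is a unit vector $x$ with $r_b(x)=1$ and
$\norm{Kx}\ge11$. Since $\norm{(1-P')Kx}\le2$ and $\norm{P-P'}\le1/4$, we have
$\norm{PKx}\ge\frac12\norm{Kx}$. Thus a multiple $\psi$ of $Kx$ satisfies
$P\psi=\Omega$ and $\norm\psi\le2$. The vector $\tilde P\psi$ is within
$2\varepsilon'$ of $\Omega$, and $r_b(\tilde P\psi)\le D\,r_b(\tilde P)$.

Finally we use the truncation estimate for the TT singular value decomposition
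\cite{Ose,Hack}. It says that a vector which is within $\epsilon$ of rank $r$ at
each single cut is within $\sqrt d\,\epsilon$ of a vector with rank at most $r$
at all cuts.
\end{proof}

\subsection{The Counterexamples}
In both examples there is an excited state that looks like a state in $\ran P$ as
soon as either end of the chain is ignored.

\begin{lemma}\label{lem:obstruction}
Let $P$ be an orthogonal projection. Let $\varrho_0,\varrho_1,\varrho_2$ be
density matrices with $P\varrho_0=0$, $P\varrho_1=\varrho_1$ and
$P\varrho_2=\varrho_2$. Suppose that $\varrho_0$ has the same marginal as
$\varrho_1$ on $[1,d-1]$, and the same marginal as $\varrho_2$ on $[2,d]$. Then
the lower bound of Theorem~\ref{thm:counter} holds.
\end{lemma}

\begin{proof}
Let $\epsilon:=\norm{\alpha P-BLR}$ and $\theta:=1/40$. We may assume
$\epsilon\le\theta$. For $X\in\{B,L,R\}$ put
$\pi_X:=\ind_{(-\theta,\theta)}(X)$. Since $L$ and $R$ commute, each $X$ can be
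placed at one end of the product $BLR$. Hence
$\norm{P\pi_X}\le2(\theta+\epsilon)\le1/10$. Each $\pi_X$ is supported on
$[1,d-1]$ or on $[2,d]$. So $\Xi:=\varrho_0^{1/2}$ satisfies
$\norm{\pi_X\Xi}_2\le1/10$ in the Hilbert--Schmidt norm.

Put $G:=LR$. Self-adjointness gives $\norm{\alpha P-GB}=\epsilon$. Therefore
$\norm{[B,G]}\le2\epsilon$ and $\norm{GB\Xi}_2\le\epsilon$. For
$\Xi':=(B+\ii\theta^2)^{-1}B\Xi$ we obtain
\[
    \norm{\Xi-\Xi'}_2\le\tfrac1{10}+\theta=\tfrac18,\qquad
    \norm{G\Xi'}_2\le\epsilon\theta^{-2}+2\epsilon\theta^{-4}
    \le3\epsilon\theta^{-4}.
\]
On the other hand,
\[
    \norm{G\Xi'}_2\ge\theta^2\norm{(1-\pi_L)(1-\pi_R)\Xi'}_2
    \ge\theta^2\bigl(1-\tfrac15-\tfrac18\bigr)\ge\theta^2/2.
\]
Hence $\epsilon\ge\theta^6/6>10^{-11}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
For (ii) take $H_1=H_d=|1\rangle\langle1|$, and let all other terms vanish. Apply
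Lemma~\ref{lem:obstruction} to the pure states $|10\ldots01\rangle$,
$|10\ldots00\rangle$ and $|00\ldots01\rangle$.

For (i) we construct a uniformly gapped interaction that has a unique, cyclically
invariant zero mode on $k:=d-1$ sites and no zero mode on $k+1$ sites. We use
factorizations of Ore's additive polynomials \cite{Ore}. The same combinatorial
structure underlies the groups of Cartwright and Steger \cite{CS}.

\emph{Step 1: words and flags.} Let $\F$ be the field with $2^k$ elements,
regarded as a vector space over $\F_2$. For $a\in\F^*=\F\setminus\{0\}$ put
$p_a(x):=x^2+ax$. This is a linear map of $\F$ with kernel $\{0,a\}$. Its image
is the hyperplane $M_a=\{y:\operatorname{Tr}(y/a^2)=0\}$, where
$\operatorname{Tr}$ is the trace of $\F$ over $\F_2$. Distinct $a$ give distinct
hyperplanes.

For a word $\mathbf a=(a_1,\ldots,a_r)$ over $\F^*$, define the polynomial
$p_{\mathbf a}:=p_{a_r}\circ\cdots\circ p_{a_1}$. In compositions of such
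polynomials, factors can be cancelled on the right, because they are not
constant. They can also be cancelled on the left. Indeed,
$p_a\circ u=p_a\circ u'$ means $(u-u')(u-u'+a)=0$, and $u,u'$ have no constant
term.

Call $\mathbf a$ \emph{split} if the kernel $U$ of $p_{\mathbf a}$ in $\F$ has
the maximal dimension $r$. In that case
$p_{\mathbf a}=p_U:=\prod_{u\in U}(x-u)$. Consecutive subwords of split words are
split, as kernel dimensions are subadditive. A word $(\mathbf a,a')$ is split if
and only if $\mathbf a$ is split and $a'\in p_{\mathbf a}(\F)$. Taking kernels of
prefixes therefore gives a bijection between split words of length $r$ and flags
$U_1\subset\cdots\subset U_r$ in $\F$ with $\dim U_i=i$. The letter $a_i$ depends
only on $U_{i-1}$ and $U_i$. We need two further facts.

\begin{enumerate}[label=(\alph*)]
\item \emph{Let $\dim U=r$. As $a$ runs through the last letters of the split
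words with kernel $U$, the $M_a$ run through all hyperplanes containing
$p_U(\F)$.} Each such $M_a$ contains $p_U(\F)$, which has codimension $r$. By
left cancellation, the $2^r-1$ choices of $U_{r-1}$ give distinct last letters.
This is also the number of hyperplanes containing $p_U(\F)$.

\item \emph{The set of split words of length $k$ is invariant under cyclic
shifts.} These are the words with $p_{\mathbf a}=p_\F=x^{2^k}+x$. Since
$a^{2^k}=a$, this polynomial commutes with every $p_a$ under composition. If
$u\circ p_a=p_\F$, then $p_a\circ u\circ p_a=p_\F\circ p_a$, and so
$p_a\circ u=p_\F$.
\end{enumerate}

\emph{Step 2: zero modes.} Let each site have an orthonormal basis indexed by
$\F^*$. Let $\psi_U$ be the normalized sum of all split words with kernel $U$.
Let $\mathsf e$ be the projection, on two sites, onto the span of the $\psi_U$
with $\dim U=2$. Write $\mathsf e_i$ for its copy on the sites $i,i+1$. It maps a
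word to a combination of words with the same polynomial $p_{\mathbf a}$. It
annihilates the word unless $a_{i+1}\in M_{a_i}$. On split words it averages over
the three choices of $U_i$ between $U_{i-1}$ and $U_{i+1}$. On $r\ge2$ sites put
\[
    A_r:=\sum_{i=1}^{r-1}(1-\mathsf e_i).
\]

We claim that $\ker A_r$ is spanned by the $\psi_U$ with $\dim U=r$. These
vectors lie in the kernel, and for $r=2$ the claim holds by definition. Assume it
for $r$. A vector in $\ker A_{r+1}$ is then a combination of vectors
$\psi_U\otimes|a'\rangle$, which involve disjoint sets of words. It is also fixed
by $\mathsf e_r$. So if $(U,a')$ has a nonzero coefficient, then $a'\in M_a$ for
every last letter $a$ occurring in $\psi_U$. By (a), $a'\in p_U(\F)$. Thus the
vector is a combination of split words, and its coefficients do not change when
one $U_i$ with $i\le r$ is changed. Any two complete flags in a given space are
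connected by such changes, which proves the claim. In particular,
\begin{equation}\label{eq:kernels}
    \ker A_k=\mathbb C\,\psi_\F,\qquad\ker A_{k+1}=\{0\}.
\end{equation}

\emph{Step 3: the gap.} We bound
$\vartheta:=\norm{\mathsf e_1\mathsf e_2-\mathsf e_1\wedge\mathsf e_2}$ on three
sites, where $\wedge$ denotes the projection onto the intersection of the ranges.
It suffices to consider the span of the words with a fixed polynomial $p$.

If these words are split, they are the $21$ flags of the Fano plane. Its
incidence matrix $X$ satisfies $XX^T=2I+\mathbf 1\mathbf 1^T$. The nonzero
singular values of $\mathsf e_1\mathsf e_2$ are those of $X/3$, namely $1$ and
$\sqrt2/3$.

If they are not split, the range of $\mathsf e_1$ in their span is either zero or
spanned by one vector $\psi_U\otimes|a'\rangle$. Here $U=\ker p$ has dimension
two and $a'\notin p_U(\F)$. By (a), $a'$ lies in exactly one of the three
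hyperplanes $M_a$ that belong to $\psi_U$. So $\mathsf e_2$ annihilates two of
the three words, and $\norm{\mathsf e_2(\psi_U\otimes|a'\rangle)}=1/3$.

Hence $\vartheta\le\sqrt2/3$. By \cite[Lemma~6.3]{FNW}, orthogonal projections
$E,F$ with $\norm{EF-E\wedge F}\le\vartheta$ satisfy
\[
    (1-E)(1-F)+(1-F)(1-E)\ge-\vartheta\bigl((1-E)+(1-F)\bigr).
\]
Non-adjacent terms of $A_r$ commute and have positive products. Expanding the
square gives $A_r^2\ge(1-2\vartheta)A_r\ge A_r/20$. Therefore
\begin{equation}\label{eq:Agap}
    \sigma(A_r)\subset\{0\}\cup[1/20,\infty)\qquad\text{for all }r\ge2.
\end{equation}

\emph{Step 4: the chain.} Take $d=k+1$ sites, and add one basis vector
$|0\rangle$ to each of $\cH_1$ and $\cH_d$. Let $H_j:=0$ and
$\Phi_j:=1-\mathsf e_j$, with two modifications: $\Phi_1$ acts as the constant
$1/40$ when site $1$ is in the state $|0\rangle$, and $\Phi_{d-1}$ does so when
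site $d$ is. The operator $\sum_j\Phi_j$ preserves the four sectors that record
which ends are in the state $|0\rangle$. It equals
\[
    A_{k+1}\quad\text{(neither end)},\qquad
    A_k+\tfrac1{40}\quad\text{(one end)},\qquad
    A_{k-1}+\tfrac1{20}\quad\text{(both ends)}.
\]
By \eqref{eq:kernels} and \eqref{eq:Agap}, its lowest eigenvalue is $E_0=1/40$.
The eigenspace is spanned by $|0\rangle\otimes\psi_\F$ and
$\psi_\F\otimes|0\rangle$, and the rest of the spectrum lies in $[1/20,\infty)$.

Let $\varrho_1$ and $\varrho_2$ be these two pure states. By (b), tracing out the
first or the last site of $\psi_\F$ gives the same density matrix $\varrho$ on
$k-1$ sites. Put
\[
    \varrho_0:=|0\rangle\langle0|\otimes\varrho\otimes|0\rangle\langle0|.
\]
This state agrees with $\varrho_1$ on $[1,d-1]$ and with $\varrho_2$ on $[2,d]$.
It lies in the sector where both ends are in the state $|0\rangle$, so
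$P\varrho_0=0$. Lemma~\ref{lem:obstruction} applies.
\end{proof}

\end{document}
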